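# Constraint-Free Structure Learning Is Exact below a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Directed Acyclic Graph (DAG) by gradient descent requires a continuous way to rule out cycles. COSMO (Massidda et al., 2024) masks a free weight matrix with a shifted, tempered sigmoid of node priorities, and it is known to yield a DAG in the limit of zero temperature. We show that the limit is unnecessary. For a shift $\varepsilon$, an L1 coefficient $\lambda_1$, and a $G$-Lipschitz loss with $G>2\lambda_1$, every stationary point of the unmodified objective is exactly a DAG once the temperature is below $\varepsilon/\log(G/\lambda_1-1)$. This threshold is sharp and does not depend on the number of nodes. It also applies to least squares, with $G=1$ for standardized data. Below the threshold, every strict sublevel set of the objective is homotopy equivalent to that of a DAG-constrained problem and, when the priorities are regularized, the local minimizers of the two problems are in bijection. Finally, we give sharp bounds on the acyclicity of the learned weights at every temperature.

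## 1 Introduction

Directed Acyclic Graphs (DAGs) describe how a joint distribution factorizes, and recovering one from data is a basic step in probabilistic and causal modeling. Since NOTEARS (Zheng et al., 2018), a common approach optimizes a weighted adjacency matrix under a smooth acyclicity constraint, at a cubic cost per step. COSMO (Massidda et al., 2024) drops the constraint. It writes the adjacency matrix as $W=H\circ S_{t,\varepsilon}(p)$, where $H$ is free and $S_{t,\varepsilon}(p)$ applies a sigmoid with temperature $t$ and shift $\varepsilon$ to the differences of node priorities $p$.

Two theorems of Massidda et al. support this design. The first states that the matrices $H\circ\lim_{t\to0}S_{t,\varepsilon}(p)$ are exactly the DAGs. The second bounds the NOTEARS function of the mask by $e^{d\alpha}-1$, where $d$ is the number of nodes and $\alpha=\sigma(-\varepsilon/t)$. Training, however, stops at a positive temperature. There the mask is strictly positive, so every matrix, cyclic or not, has the form $H\circ S_{t,\varepsilon}(p)$. Exact acyclicity therefore cannot follow from a better estimate of the mask.

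We obtain it from the interaction of the mask with the L1 term already present in the objective. Representing a cycle requires large entries of $H$, and this cost acts as an exact penalty. The main tool is a continuous map that cancels all cycles of $W$. Below a critical temperature, it lowers the objective for all priority vectors at once.

**Contributions.** Our results are the following.

- We characterize DAGs at every positive temperature, with an optimal error term (Theorem 1). We also extend the bound $e^{d\alpha}-1$ from the mask to the learned weights, in a sharp dimension-free form (Theorem 2).
- As our main result, we find the critical temperature below which all stationary points are exactly acyclic, and we prove that it cannot be raised (Theorem 3).
- Below this temperature, we show that COSMO reproduces the sublevel topology and the local minimizers of a DAG-constrained problem (Theorem 4).
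- With L1 regularization alone, we find a second sharp threshold, up to which COSMO has the same optimal graphs as the DAG-constrained lasso (Theorem 5).
- We bound the number of cyclic iterates of proximal gradient descent (Theorem 6).

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the results, and Section 5 illustrates them. All proofs are in the appendices.

## 2 Related Works

Table 1 compares our guarantees with the earlier ones for sigmoid masks. We know of no previous proof of exact acyclicity for COSMO at positive temperature.

**Table 1.** Acyclicity guarantees for sigmoid masks of priority differences. The critical temperature $t_c$ is defined in Section 4.2.

| Result | Temperature | Applies to | Guarantee |
|---|---|---|---|
| Massidda et al. (2024), Thm. 1 | $t\to0$ | fixed $H,p$ | DAG in the limit |
| Hoang et al. (2024), Thm. 1 | $t\to0$ | binary $H$, distinct priorities | DAG in the limit |
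| Massidda et al. (2024), Thm. 2 | any $t>0$ | the mask | approximate, grows with $d$ |
| **Theorems 1 and 2** | any $t>0$ | the weights, any $H,p$ | sharp distance from DAGs |
| **Theorem 3** | $0<t<t_c$, sharp | all stationary points | **exactly a DAG** |

**Priority Parameterizations.** NOCURL (Yu et al., 2021) masks the weights with a ReLU of priority differences. It is acyclic by construction, but its mask is nonsmooth and has zero derivative on reversed arcs. COSMO uses a positive analytic mask instead, and Hoang et al. (2024) use an unshifted sigmoid for variational inference. We take the model and the objective from COSMO and contribute only their analysis.

**Exactness of Acyclicity Constraints.** The gradient of the NOTEARS constraint vanishes on DAGs (Wei et al., 2020), and Wu et al. (2026) quantify this degeneracy for general smooth constraints. Wei et al. also derive optimality conditions for an absolute-value reformulation. Wu and Li (2026) give a finite-time support recovery guarantee for a proximal method with a matrix-exponential constraint, assuming restricted strong convexity, irrepresentability, and a minimum signal strength. We prove acyclicity rather than recovery, and we make no statistical assumptions.

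**Penalties and Reparameterizations.** The principle that a large multiple of a distance function is an exact penalty for Lipschitz objectives is classical (Clarke, 1983). The idea that a regularized Hadamard product induces a new penalty with matching local minima appears in sparse regression (Hoff, 2017; Ziyin and Wang, 2023; Kolb et al., 2023). The penalty induced here is the matrix balancing objective (Osborne, 1960). Zhu et al. (2021) use diagonal rescaling in DAG learning to bound a spectral radius.

**Circulations and Random Orders.** Work on hierarchies in networks splits a digraph into an Eulerian part and a DAG, and uses the duality between Eulerian subgraphs and node ranks (Gupte et al., 2011; Tatti, 2014). Our cancellation map is a weighted, continuous version of that splitting. The rounding in Lemma 1 borrows exponential shifts from graph decomposition (Miller et al., 2013).

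## 3 Background

**Graph Theory.** Let $d\ge2$ and let $\mathbb M$ be the space of real $d\times d$ matrices with zero diagonal. Appendix C treats a free diagonal. A matrix $W$ has the arc $u\to v$ when $W_{uv}\ne0$. The acyclic matrices form a set $\mathbb D\subset\mathbb M$, which is a finite union of coordinate subspaces. Absolute values $|W|$, products $\circ$, quotients $\oslash$, powers $W^{\circ r}$, and norms $\|W\|_r$ are all entrywise. We write
$$\operatorname{dist}_r(W)=\min_{D\in\mathbb D}\|W-D\|_r .$$
A nearest DAG is obtained by deleting arcs of $W$. A *circulation* is a matrix $C\ge0$ with $\sum_vC_{uv}=\sum_vC_{vu}$ for every $u$. Every nonzero circulation contains a cycle.

**Structure Learning.** For $A\ge0$, the NOTEARS function $h(A)=\operatorname{tr}(e^A)-d$ vanishes exactly when $A$ is acyclic. Fix $t,\varepsilon>0$ and let $\sigma(z)=1/(1+e^{-z})$. The smooth orientation matrix $S=S_{t,\varepsilon}$ has entries $S(p)_{uv}=\sigma((p_v-p_u-\varepsilon)/t)$. We set $K=e^{\varepsilon/t}$, so that
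$$\alpha=\frac1{1+K},\qquad \frac1{S(p)_{uv}}=1+Ke^{(p_u-p_v)/t}.\tag{1}$$
Given a loss $\mathcal L$, COSMO minimizes over $\mathbb M\times\mathbb R^d$ the objective
$$\Phi(H,p)=\mathcal L(H\circ S(p))+\lambda_1\|H\|_1+\lambda_2\|H\|_2+\lambda_p\|p\|_2,\tag{2}$$
where $\lambda_1>0$ and $\lambda_2,\lambda_p\ge0$. The matrices $H$ and $W=H\circ S(p)$ have the same arcs, and we call $(H,p)$ acyclic when $W$ is.

A point $z=(H,p)$ is *stationary* if $\limsup_{s\downarrow0}(\Phi(z+s\zeta)-\Phi(z))/s\ge0$ for every direction $\zeta$. All local minimizers are stationary. For a differentiable loss, this is the usual first-order condition.

## 4 Exact Acyclicity at Positive Temperature

Subsection 4.1 concerns the parameterization alone. Subsection 4.2 introduces the loss and the critical temperature. Subsection 4.3 compares the resulting problem with constrained learning.

### 4.1 Representing DAGs without a Limit

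The starting point is that any node potential bounds the distance from the DAGs.

**Lemma 1.** *For all $W\in\mathbb M$, $x\in\mathbb R^d$, and $1\le r<\infty$,*
$$\operatorname{dist}_r(W)^r\le\frac12\sum_{u,v}|W_{uv}|^re^{x_u-x_v}.$$

*Proof.* See Appendix A.1. ∎

Although every matrix is representable at positive temperature, only DAGs are representable at arbitrarily small extra cost in L1 norm.

**Theorem 1.** *Let $t,\varepsilon>0$ and $W\in\mathbb M$. Then $N(W)=\inf\{\|H\|_1: W=H\circ S(p),\ H\in\mathbb M,\ p\in\mathbb R^d\}$ satisfies*
$$N(W)\ge\|W\|_1+2e^{\varepsilon/t}\operatorname{dist}_1(W).$$
*Equality holds if $W$ is acyclic or if $|W|$ is symmetric. In particular, $W$ is a DAG if and only if $N(W)=\|W\|_1$.*

*Proof.* See Appendix A.2. ∎

The next bounds hold for all parameters, and therefore along the trajectory of any optimizer.

**Theorem 2.** *Let $H\in\mathbb M$, $p\in\mathbb R^d$, $W=H\circ S(p)$, and $1\le r<\infty$. With $b=(\alpha\|H\|_r)^r$,*
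$$\operatorname{dist}_r(W)^r\le\frac b2,\qquad h(|W|^{\circ r})\le h(\alpha^r|H|^{\circ r})\le2\cosh\frac b2-2 .$$
*All three inequalities are equalities when $p=0$ and $H$ is a two-cycle with equal weights.*

*Proof.* See Appendix A.3. ∎

The comparison between the two values of $h$ also holds when $H$ has a nonzero diagonal. For the all-ones matrix and $r=1$, it gives the bound $h(S(p))\le e^{d\alpha}-1$ of Massidda et al. For $r=2$, Theorem 2 bounds the usual constraint $h(W\circ W)$ by a quantity asymptotic to $\alpha^4\|H\|_2^4/4$ as $\alpha\to0$.

### 4.2 The Critical Temperature

A cycle can survive only if it reduces the loss enough to pay for its representation. We measure the possible reduction as follows.

**Definition 1 (Slope).** A loss $\mathcal L$ has *slope* $G>0$ if one of the following holds.

1. It is bounded below, and $|\mathcal L(W)-\mathcal L(W')|\le G\|W-W'\|_1$ for all $W,W'\in\mathbb M$.
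2. It is the least-squares loss $\frac1{2n}\|X-XW\|_2^2$, and every column of $X\in\mathbb R^{n\times d}$ has mean square at most $G$.

The first case requires neither convexity nor smoothness. The second requires no condition on the rank of $X$. We define the *critical temperature* as
$$t_c=\frac{\varepsilon}{\log(G/\lambda_1-1)}\quad\text{if }G>2\lambda_1,\qquad t_c=\infty\quad\text{otherwise}.$$
Thus $t<t_c$ is equivalent to $\alpha G<\lambda_1$, and $t>t_c$ is equivalent to $\alpha G>\lambda_1$.

Since $S>0$, the map $(H,p)\mapsto(W,p)$ is a diffeomorphism. In the new coordinates, the objective is $\mathcal L(W)+\omega(W,p)$, where
$$\omega(W,p)=\lambda_1\|W\oslash S(p)\|_1+\lambda_2\|W\oslash S(p)\|_2+\lambda_p\|p\|_2 .$$

**Lemma 2 (Cycle Cancellation).** *There is a continuous map $R:\mathbb M\to\mathbb D$ that is the identity on $\mathbb D$ and has the following property. For all $t,\varepsilon,W,p$ and all $s\in[0,1]$, the matrix $W_s=(1-s)W+sR(W)$ satisfies*
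$$\omega(W_s,p)\le\omega(W,p)-s\,\frac{\lambda_1}{\alpha}\,\|W-R(W)\|_1 .$$

*Proof.* See Appendix B.1. ∎

Cancelling cycles thus saves at least $\lambda_1/\alpha$ per unit of removed weight, while a Lipschitz loss increases by at most $G$. A truncation of the residuals extends the argument to least squares.

**Theorem 3 (Exact Acyclicity).** *Let $\mathcal L$ have slope $G$ and let $0<t<t_c$. For all $d\ge2$ and $\lambda_2,\lambda_p\ge0$:*

*(a) every stationary point of $\Phi$ is acyclic;*

*(b) every point $(H,p)$ satisfies*
$$\operatorname{dist}_1(H\circ S(p))\le\frac{\alpha}{\lambda_1-\alpha G}\,\bigl(\Phi(H,p)-\inf\Phi\bigr).$$

*Conversely, let $t>t_c$ and $\sqrt{d(d-1)}>2\lambda_2/(\alpha G-\lambda_1)$. Then:*

*(c) for some convex loss of slope $G$, the objective has a cyclic stationary point and, if $\lambda_p>0$, its global minimizers exist and are all cyclic;*

*(d) if $\lambda_2=0$, the objective has a cyclic stationary point for some least-squares loss of slope $G$.*

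*Proof.* See Appendix B.3. ∎

The condition on $d$ is vacuous when $\lambda_2=0$. For every choice of the coefficients, $t_c$ is therefore the largest threshold valid in all dimensions.

### 4.3 Equivalence with Constrained Learning

We now identify which DAGs the objective selects. Let $\Omega(W)=\inf_p\omega(W,p)$, and consider the constrained problem
$$\min_{W\in\mathbb D}f(W),\qquad f=\mathcal L+\Omega .\tag{3}$$
We can compare $\Omega$ with the usual regularizer $\Omega_0(W)=\lambda_1\|W\|_1+\lambda_2\|W\|_2$. For $W\in\mathbb D$ and $0<\delta\le1$,
$$\Omega_0(W)\le\Omega(W)\le(1+\delta)\,\Omega_0(W)+\lambda_pd^{3/2}\bigl(\varepsilon+t\log(1/\delta)\bigr).\tag{4}$$
The lower bound uses $S\le1$. For the upper bound, take a topological order $\pi$ with values in $\{1,\dots,d\}$ and put $p_u=(\varepsilon+t\log(1/\delta))\pi(u)$. By (1), $1/S(p)_{uv}\le1+\delta$ on every arc. In particular, $\Omega=\Omega_0$ on $\mathbb D$ when $\lambda_p=0$.

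**Theorem 4 (Landscape Equivalence).** *Let $\mathcal L$ have slope $G$ and let $0<t<t_c$.*

*(a) There is a continuous map $P:\mathbb M\to\mathbb D$ such that, for every $c\in\mathbb R$, the map $(H,p)\mapsto P(H\circ S(p))$ is a homotopy equivalence*
$$\{(H,p):\Phi(H,p)<c\}\longrightarrow\{W\in\mathbb D:f(W)<c\}.$$

*(b) If $\lambda_p>0$, the map $(H,p)\mapsto H\circ S(p)$ is a bijection from the local minimizers of $\Phi$ to those of Problem (3). It preserves objective values.*

*Proof.* See Appendix B.4. ∎

One map serves all levels $c$. Hence the two problems have the same infimum, and the path components of their sublevel sets appear and merge at the same levels. Below $t_c$, passing through cyclic graphs neither creates nor removes a barrier between solutions.

Without priority regularization, optimal graphs remain acyclic somewhat above $t_c$. Optimal priorities may then diverge. We therefore call $W$ a *limit solution* if $H^k\circ S(p^k)\to W$ along a sequence with $\Phi(H^k,p^k)\to\inf\Phi$, the temperature being fixed. Limit solutions exist, since the L1 term bounds the weights along such a sequence.

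**Theorem 5 (Global Threshold).** *Let $\lambda_2=\lambda_p=0$ and $G_*=\lambda_1(1+2e^{\varepsilon/t})$.*

*(a) If $\mathcal L$ has slope $G<G_*$, the limit solutions are exactly the minimizers of $\mathcal L(W)+\lambda_1\|W\|_1$ over $\mathbb D$.*

*(b) If $\lambda_1<G<G_*$, a matrix is a DAG if and only if it is a limit solution for some loss of slope $G$.*

*(c) If $G>G_*$, then for every $d\ge2$ some convex loss of slope $G$ has only cyclic limit solutions.*

*Proof.* See Appendix B.5. ∎

Finally, exact acyclicity is reached after finitely many steps. Write $\Phi=\ell+g$, where $\ell(H,p)=\mathcal L(H\circ S(p))$ and $g$ collects the three norms. At a fixed temperature, proximal gradient descent sets $z^{k+1}=\operatorname{prox}_{\eta_kg}(z^k-\eta_k\nabla\ell(z^k))$. Apart from evaluating $\nabla\mathcal L$, a step costs $O(d^2)$. We write $z^k=(H^k,p^k)$ and $W^k=H^k\circ S(p^k)$.

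**Theorem 6 (Cyclic Iterates).** *Let $\mathcal L$ be differentiable and bounded below. Suppose that $\alpha G<\lambda_1$ and that, for all $k$, we have $\|\nabla\mathcal L(W^k)\|_\infty\le G$ and the usual line-search condition*
$$\Phi(z^{k+1})\le\Phi(z^k)-\frac{\|z^{k+1}-z^k\|_2^2}{2\eta_k}.$$
*Then*
$$\sum_{k:\,W^{k+1}\notin\mathbb D}\eta_k\le\frac{2(\Phi(z^0)-\inf\Phi)}{(\lambda_1-\alpha G)^2}.$$
*In particular, if $\inf_k\eta_k>0$, all but finitely many iterates are DAGs.*

*Proof.* See Appendix B.6. ∎

For least squares on standardized data, the Cauchy–Schwarz inequality shows that $G=\sqrt{2\Phi(z^0)}$ satisfies the gradient hypothesis. Unlike the slope in Theorem 3, this constant depends on the starting point.

## 5 Examples

The following examples are analytic; we ran no experiments.

**Choosing the Final Temperature.** Consider least squares on standardized data. Theorem 3 applies for $\varepsilon/t\ge6.91$ when $\lambda_1=10^{-3}$, and for $\varepsilon/t\ge9.22$ when $\lambda_1=10^{-4}$. These ratios lie within the range from 5 to 40 allowed by the hyperparameters of Massidda et al. With $d=500$, $\lambda_1=10^{-3}$, and $\varepsilon/t=7$, their bound on the mask is about $0.58$, while Theorem 3 gives $h(W\circ W)=0$ at every stationary point. For unstandardized data, the required ratio grows logarithmically in the largest mean square.

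**Thresholding.** Optimizers such as Adam do not produce exact zeros. However, every cycle has an arc with $p_v\le p_u$, and on that arc $|W_{uv}|\le\alpha\|H\|_\infty$. Deleting all weights of at most this magnitude yields a DAG at any iterate.

**The Role of the L1 Term.** Let $\lambda_1=0$ and $d=2$, and take least squares with $\rho=X_1^\top X_2/n\ne0$. If $H\ne0$ and $H_{12}=0$, then $\partial\Phi/\partial H_{12}=-\rho S(p)_{12}\ne0$, and likewise for $H_{21}$. Every stationary point with $H\ne0$ is therefore cyclic, whatever the values of $t$, $\lambda_2$, and $\lambda_p$.

**The Role of the Shift.** If $\varepsilon=0$, then $\alpha=1/2$ for all $t$. The proof of Theorem 3(d) does not use $\varepsilon>0$. For $\lambda_2=0$ and $G>2\lambda_1$, it gives a cyclic stationary point at every temperature.

## 6 Conclusion

We replaced the asymptotic acyclicity guarantee of COSMO with an exact one, which holds below a sharp temperature independent of the number of nodes. In that regime the unconstrained objective also has the sublevel topology of a DAG-constrained problem.

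This equivalence does not make the constrained problem easier, since its poor local minima are inherited too. We also make no claim about recovering a causal graph. Finally, the threshold of Theorem 5 is sharp over Lipschitz losses, but we have not determined its optimal value for least squares alone.

## A Deferred Proofs

### A.1 Proof of Lemma 1

Let $\xi_1,\dots,\xi_d$ be independent exponential variables of mean one, and sort the nodes by increasing $x_u+\xi_u$. Ties have probability zero. For $u\ne v$, put $z=x_u-x_v$. The arc $u\to v$ points backward exactly when $\xi_u-\xi_v>-z$.

The difference $\xi_u-\xi_v$ has density $e^{-|y|}/2$. The probability of a backward arc is therefore $e^z/2$ for $z\le0$, and $1-e^{-z}/2\le e^z/2$ for $z\ge0$. Deleting the backward arcs leaves a DAG, so $\operatorname{dist}_r(W)^r$ is at most the sum of $|W_{uv}|^r$ over those arcs. Taking expectations proves the claim. ∎

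### A.2 Proof of Theorem 1

If $W=H\circ S(p)$, Equation (1) gives
$$\|H\|_1=\|W\|_1+K\sum_{u,v}|W_{uv}|e^{(p_u-p_v)/t}.$$
Lemma 1 with $r=1$ and $x=p/t$ proves the inequality.

If $W$ has a topological order $\pi$, the last sum tends to zero for $p=s\pi$ as $s\to\infty$. Hence $N(W)=\|W\|_1$.

Suppose that $|W|$ is symmetric. A DAG omits at least one arc of each opposite pair, and the upper triangle of $W$ omits exactly one. Thus $\operatorname{dist}_1(W)=\|W\|_1/2$, and $p=0$ gives equality.

The final claim follows because $\mathbb D$ is closed. ∎

### A.3 Proof of Theorem 2

The function $\log\sigma$ is concave, with derivative $1-\sigma$. Its tangent at $-\varepsilon/t$ gives $\sigma(z-\varepsilon/t)\le\alpha e^{(1-\alpha)z}$ for all $z$. With $B=\alpha^r|H|^{\circ r}$ and $x=r(1-\alpha)p/t$, we obtain
$$|W_{uv}|^r\le e^{-x_u}B_{uv}e^{x_v}.$$
Since $\|B\|_1=b$, Lemma 1 gives the distance bound. The function $h$ is entrywise monotone on nonnegative matrices and invariant under similarity. Hence $h(|W|^{\circ r})\le h(B)$, with no condition on the diagonal.

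Let $B=QTQ^*$ be a Schur decomposition, with eigenvalues $\mu_i=(Q^*BQ)_{ii}$. The rows of $Q$ are unit vectors, so
$$\sum_i|\mu_i|\le\sum_{u,v}B_{uv}\sum_i|Q_{ui}||Q_{vi}|\le b .$$
Moreover, $\sum_i\operatorname{Re}\mu_i=\operatorname{tr}B=0$. The positive real parts thus sum to some $s\le b/2$, and the negative ones sum to $-s$.

The function $\psi(y)=e^y-1-y$ is convex and vanishes at zero, so it is superadditive on each half-line. Using $\operatorname{Re}e^{\mu}\le e^{\operatorname{Re}\mu}$, we conclude that
$$h(B)\le\sum_i\psi(\operatorname{Re}\mu_i)\le\psi(s)+\psi(-s)\le2\cosh(b/2)-2 .$$

In the stated equality case, $|W|^{\circ r}=B$ consists of two opposite entries equal to $b/2$. Its nonzero eigenvalues are $\pm b/2$, and $\operatorname{dist}_r(W)^r=b/2$. ∎

## B Cycle Cancellation and the Critical Temperature

Throughout this appendix, $\kappa=\lambda_1/\alpha$ and $\Psi(W,p)=\mathcal L(W)+\omega(W,p)$. We use two properties of the continuous function $\omega$.

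- It is nondecreasing in each $|W_{uv}|$, and hence so is $\Omega$.
- Each of its three terms is convex in $p$. Indeed, $|W_{uv}|/S(p)_{uv}$ is nonnegative and convex by (1), and the norms are convex and monotone on nonnegative matrices.

### B.1 Proof of Lemma 2

For a nonnegative $A\in\mathbb M$, let $\mathcal C(A)$ be the set of circulations $C$ with $C\le A$. This set is compact, convex, and contains zero. Let $C(A)$ be the unique minimizer of $\|A-C\|_2$ over it.

*Acyclicity.* If $A-C(A)$ contained a cycle, we could add a small constant to $C(A)$ along that cycle. This would stay in $\mathcal C(A)$ and decrease the norm. Hence $A-C(A)$ is acyclic. If $A$ is itself acyclic, then $\mathcal C(A)=\{0\}$.

*Continuity.* Let $A^k\to A$. Let $\theta_k$ be the minimum of $1$ and of the ratios $A^k_{uv}/A_{uv}$ over the positive entries of $A$. Then $\theta_k\to1$ and $\theta_kC(A)\in\mathcal C(A^k)$, so
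$$\|A^k-C(A^k)\|_2\le\|A^k-\theta_kC(A)\|_2\longrightarrow\|A-C(A)\|_2 .$$
The sequence $C(A^k)$ is bounded, and its limit points lie in $\mathcal C(A)$. By the inequality and uniqueness, they all equal $C(A)$.

*The map.* Put $C=C(|W|)$ and $R(W)=\operatorname{sign}(W)\circ(|W|-C)$. This map takes values in $\mathbb D$ and fixes $\mathbb D$. Its $(u,v)$ entry is continuous where $W_{uv}\ne0$. It is also continuous where $W_{uv}=0$, because $|R(W)_{uv}|\le|W_{uv}|$. Furthermore, $|W_s|=|W|-sC$ and $\|W-R(W)\|_1=\|C\|_1$.

*Descent.* A circulation satisfies $\sum_{u,v}C_{uv}(p_u-p_v)=0$ for every $p$. By (1) and $e^z\ge1+z$,
$$\sum_{u,v}\frac{C_{uv}}{S(p)_{uv}}\ge\sum_{u,v}C_{uv}\Bigl(1+K+K\,\frac{p_u-p_v}{t}\Bigr)=\frac{\|C\|_1}{\alpha}.$$
The first term of $\omega$ therefore decreases by at least $s\kappa\|C\|_1$. The second does not increase, and the third is unchanged. ∎

### B.2 Reduction to Lipschitz Losses

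Least squares is not globally Lipschitz. The next lemma truncates it without introducing any dependence on $d$.

**Lemma 3 (Truncation).** *Let $\mathcal L$ have slope $G$ and let $G'>G$. There exist*

- *a loss $\tilde{\mathcal L}\le\mathcal L$ that is bounded below and $G'$-Lipschitz in $\|\cdot\|_1$,*
- *an open set $U\subseteq\mathbb M$ on which $\tilde{\mathcal L}=\mathcal L$,*
- *a continuous map $\Theta:\mathbb M\to\mathbb M$ that multiplies each column by a factor in $[0,1]$,*

*with the following properties.*

*(i) $\mathcal L(\Theta(W))=\tilde{\mathcal L}(W)$. Along the segment from $W$ to $\Theta(W)$, the loss $\tilde{\mathcal L}$ is constant and $\mathcal L$ is nonincreasing.*

*(ii) If $W\notin U$, there is a column whose multiplication by $1-s$ lowers $\mathcal L$ by at least $s(G'-G)/2$, for all $s\in[0,1]$.*

*Proof.* In the Lipschitz case, take $\tilde{\mathcal L}=\mathcal L$, $U=\mathbb M$, and $\Theta=\mathrm{id}$.

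For least squares, let $w_v$ be the $v$-th column of $W$. Put $e_v(w)=\|X_v-Xw\|_2/\sqrt n$ and $\beta=\sqrt{G'}$. Each $e_v$ is convex and $\sqrt G$-Lipschitz in $\|\cdot\|_1$, and $e_v(0)\le\sqrt G<\beta$. Define
$$\tilde{\mathcal L}(W)=\frac12\sum_v\min\{e_v(w_v),\beta\}^2,\qquad U=\{W:e_v(w_v)<\beta\text{ for all }v\}.$$
The function $y\mapsto\min\{y,\beta\}^2/2$ is $\beta$-Lipschitz on $[0,\infty)$. Hence $\tilde{\mathcal L}$ has Lipschitz constant at most $\beta\sqrt G\le G'$.

The set $\{e_v\le\beta\}$ is closed and convex, with zero in its interior. Its Minkowski functional $j_v$ is therefore finite and continuous. Let $\Theta$ multiply $w_v$ by $\theta_v=1/\max\{1,j_v(w_v)\}$. This is the largest $\theta\in[0,1]$ with $e_v(\theta w_v)\le\beta$.

If $\theta_v<1$, then $e_v(\theta_vw_v)=\beta>e_v(0)$. By convexity, $\theta\mapsto e_v(\theta w_v)$ is then nondecreasing and at least $\beta$ on $[\theta_v,1]$. This proves (i).

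If $e_v(w_v)\ge\beta$, convexity of $e_v^2$ gives
$$e_v((1-s)w_v)^2\le e_v(w_v)^2-s\bigl(e_v(w_v)^2-e_v(0)^2\bigr)\le e_v(w_v)^2-s(G'-G),$$
which proves (ii). ∎

We write $\tilde\Psi=\tilde{\mathcal L}+\omega$ and $\tilde f=\tilde{\mathcal L}+\Omega$. Property (i) and the monotonicity of $\omega$ give
$$\Psi(\Theta(W),p)\le\tilde\Psi(W,p)\le\Psi(W,p),\qquad f(\Theta(W))\le\tilde f(W)\le f(W).\tag{5}$$
When $t<t_c$, we choose $G<G'<\kappa$. Lemma 2 then yields
$$\tilde\Psi(W_s,p)\le\tilde\Psi(W,p)-s(\kappa-G')\|W-R(W)\|_1 .\tag{6}$$

### B.3 Proof of Theorem 3

**(a)** For fixed $p$, a segment in $W$ is also a segment in $H$. Let $(H,p)$ be stationary. By Lemma 3(ii) and the monotonicity of $\omega$, we have $W\in U$. Hence $\Psi(W_s,p)=\tilde\Psi(W_s,p)$ for small $s$. Stationarity and (6) force $W=R(W)\in\mathbb D$.

**(b)** By (5), $\tilde\Psi\ge\inf\Phi$ everywhere. Using (5) and (6) with $s=1$,
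$$\Psi(W,p)\ge\tilde\Psi(R(W),p)+(\kappa-G')\|W-R(W)\|_1\ge\inf\Phi+(\kappa-G')\operatorname{dist}_1(W).$$
Letting $G'\downarrow G$ gives the claim.

**(c)** Now $G>\kappa$. With $m=d(d-1)$, the hypothesis on $d$ reads
$$a:=\kappa+\frac{\lambda_2}{\alpha\sqrt m}<\frac{G+\kappa}{2}.$$
For $\delta>0$, take $\mathcal L(W)=G\sum_{u\ne v}|W_{uv}-\delta|$. Let $W^\circ$ have all off-diagonal entries equal to $\delta$, so that $\Psi(W^\circ,0)=m\delta a$.

The first two terms of $\omega$ are differentiable at $(W^\circ,0)$. At $W^\circ$ their sum is even in $p$, because $S(-p)=S(p)^\top$, so its gradient in $p$ vanishes. Its partial derivative in each $W_{uv}$ equals $a<G$. Meanwhile, the loss increases by exactly $G\|W-W^\circ\|_1$, and $\lambda_p\|p\|_2\ge0$. Along any smooth curve starting at $(W^\circ,0)$, the objective thus changes by at least $-o(s)$. This cyclic point is stationary.

Let $\lambda_p>0$. Then $\Phi$ is continuous and coercive, so global minimizers exist. Each has value at most $m\delta a$, and hence $\|p\|_2\le m\delta a/\lambda_p$. By (1), at every global minimizer and for all $u,v$,
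$$\frac{\lambda_1}{S(p)_{uv}}\ge\kappa_\delta:=\lambda_1\bigl(1+Ke^{-2m\delta a/(\lambda_pt)}\bigr).$$
Note that $\kappa_\delta\uparrow\kappa$ as $\delta\downarrow0$.

Each entry contributes at least $G|W_{uv}-\delta|+\kappa_\delta|W_{uv}|\ge\kappa_\delta\delta$ to the objective. If $W$ is acyclic, at least $m/2$ entries vanish, and each of them contributes $G\delta$. An acyclic global minimizer would therefore have value at least $m\delta(G+\kappa_\delta)/2$. For small $\delta$ this exceeds $m\delta a$, a contradiction.

**(d)** Let $X_1,X_2$ have mean square $G$ and satisfy $\rho=X_1^\top X_2/n\in(\kappa,G)$. Let all other columns be zero. Take $p=0$, $W_{12}=W_{21}=(\rho-\kappa)/G>0$, and no other arcs.

The gradient of $\mathcal L$ equals $-\kappa$ on these two arcs and zero elsewhere. The derivatives of the loss in $H_{12}$ and $H_{21}$ are thus $-\alpha\kappa=-\lambda_1$, which cancel those of the L1 term. The gradient of the loss in $p$ vanishes, since $S(p)_{12}+S(p)_{21}$ is even in $p$. The remaining penalty terms are at their minimum. The point is therefore stationary and cyclic. ∎

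### B.4 Proof of Theorem 4

**(a)** Fix $G'\in(G,\kappa)$ and put $P=\Theta\circ R$. For a level $c$, define
$$E=\{\Psi<c\},\qquad \tilde E=\{\tilde\Psi<c\},\qquad Y=\tilde E\cap(\mathbb D\times\mathbb R^d),$$
$$Z=\{W\in\mathbb D:f(W)<c\},\qquad\tilde Z=\{W\in\mathbb D:\tilde f(W)<c\}.$$
In the coordinates $(W,p)$, the map in the statement is the composition
$$E\hookrightarrow\tilde E\xrightarrow{\;R\times\mathrm{id}\;}Y\xrightarrow{\;(W,p)\mapsto W\;}\tilde Z\xrightarrow{\;\Theta\;}Z .$$
We show that each arrow is a homotopy equivalence.

*First and last arrows.* By (5), $\Theta\times\mathrm{id}$ maps $\tilde E$ into $E$, and $\Theta$ maps $\tilde Z$ into $Z$. The straight-line homotopy from the identity to $\Theta$ shrinks every entry. It therefore preserves $\mathbb D$ and does not increase $\omega$ or $\Omega$. By Lemma 3(i), it preserves each of $E,\tilde E,Z,\tilde Z$. Hence these two maps are homotopy inverses of the inclusions $E\subseteq\tilde E$ and $Z\subseteq\tilde Z$.

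*Second arrow.* By Lemma 2 and (6), the homotopy $(W,p)\mapsto(W_s,p)$ is a strong deformation retraction of $\tilde E$ onto $Y$.

*Third arrow.* The sets $O_p=\{W\in\mathbb D:\tilde\Psi(W,p)<c\}$ form an open cover of the metric space $\tilde Z$. Choose a locally finite partition of unity $(\varphi_i)$ with $\varphi_i$ supported in $O_{p^i}$, and put $\bar p(W)=\sum_i\varphi_i(W)p^i$.

Since $\tilde\Psi$ is convex in $p$, we have $\tilde\Psi(W,\bar p(W))<c$. Thus $W\mapsto(W,\bar p(W))$ is a continuous section of the projection. By convexity again, the homotopy $(W,(1-s)p+s\bar p(W))$ stays in $Y$. The section is therefore a homotopy inverse of the projection.

**(b)** We first show that $\omega(W,\cdot)$ has a unique minimizer $q(W)$, and that $q$ is continuous. A minimizer exists because $\lambda_p>0$.

Suppose there were two. The sum of the three convex terms would be constant on the segment between them, so each term would be affine there. By (1) and strict convexity of the exponential, the first term is affine only if $p_u-p_v$ is constant along the segment for every arc of $W$. The first two terms would then be constant, and so would $\|p\|_2$. This is impossible, since a Euclidean sphere contains no segment.

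The bound $\lambda_p\|q(W)\|_2\le\omega(W,0)$ shows that $q$ is locally bounded. If $W^k\to W$, every limit point of $q(W^k)$ minimizes $\omega(W,\cdot)$, by continuity of $\omega$. Hence $q(W^k)\to q(W)$.

We next prove the claim for $\tilde\Psi$ and $\tilde f$. Let $(W,p)$ be a local minimizer of $\tilde\Psi$. Then $W\in\mathbb D$ by (6), and $p=q(W)$ by convexity. For $W'\in\mathbb D$ near $W$, continuity of $q$ gives
$$\tilde f(W')=\tilde\Psi(W',q(W'))\ge\tilde\Psi(W,p)=\tilde f(W).$$
Conversely, let $W$ be a local minimizer of $\tilde f$ on $\mathbb D$. If $W'\in\mathbb M$ is near $W$, then $R(W')$ is near $R(W)=W$. For every $p'$, (6) gives
$$\tilde\Psi(W',p')\ge\tilde\Psi(R(W'),p')\ge\tilde f(R(W'))\ge\tilde f(W)=\tilde\Psi(W,q(W)).$$
Thus $W\leftrightarrow(W,q(W))$ is a value-preserving bijection between the two sets of local minimizers.

Finally, shrinking a column preserves $\mathbb D$ and does not increase $\omega$ or $\Omega$. By Lemma 3(ii), all local minimizers of $\Psi$, and of $f$ on $\mathbb D$, have $W\in U$. On this open set $\Psi=\tilde\Psi$ and $f=\tilde f$. Restricting the bijection to $U$ completes the proof. ∎

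### B.5 Proof of Theorem 5

By (4), $f=\mathcal L+\lambda_1\|\cdot\|_1$ on $\mathbb D$. This function is continuous and coercive, so it attains its minimum $f^*$ on $\mathbb D$. By the definition of $f$, we have $\inf\Phi\le f^*$. Since $\|H\|_1\ge\|H\circ S(p)\|_1$, every limit solution satisfies
$$\mathcal L(W)+\lambda_1\|W\|_1\le\inf\Phi .\tag{7}$$

**(a)** Apply Lemma 3 with $G<G'<G_*$. Given $(H,p)$, let $D$ be a nearest DAG to $W=H\circ S(p)$ in L1 norm, and put $\Delta=\operatorname{dist}_1(W)$. Then $\|W\|_1=\|D\|_1+\Delta$. By Theorem 1 and (5),
$$\begin{aligned}\Phi(H,p)&\ge\tilde{\mathcal L}(W)+\lambda_1\|W\|_1+2\lambda_1K\Delta\\&\ge\tilde{\mathcal L}(D)+\lambda_1\|D\|_1+(G_*-G')\Delta\\&\ge f^*+(G_*-G')\Delta .\end{aligned}$$
Hence $\inf\Phi=f^*$, and $\Delta\to0$ along every minimizing sequence. Every limit solution is thus acyclic, and by (7) it minimizes $f$ on $\mathbb D$. Conversely, a minimizer $W$ of $f$ on $\mathbb D$ has $\inf_p\Psi(W,p)=f^*$, so it is a limit solution.

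**(b)** Limit solutions are acyclic by (a). Given $D\in\mathbb D$, take $\mathcal L(W)=G\|W-D\|_1$. Since $G>\lambda_1$, the triangle inequality shows that $D$ minimizes $f$ on $\mathbb D$. It is a limit solution by (a).

**(c)** Take $\mathcal L(W)=G(|W_{12}-1|+|W_{21}-1|)$. The two-cycle with unit weights and $p=0$ shows that $\inf\Phi\le2\lambda_1(1+K)=G_*+\lambda_1$. An acyclic $W$ omits one of the two arcs, so $\mathcal L(W)+\lambda_1\|W\|_1\ge G+\lambda_1>\inf\Phi$. By (7), it is not a limit solution. ∎

### B.6 Proof of Theorem 6

Suppose that $W^{k+1}$, and hence $H^{k+1}$, contains a cycle. The priorities $p^k$ cannot increase strictly along all of its arcs. Some arc $u\to v$ therefore has $H^{k+1}_{uv}\ne0$ and $S(p^k)_{uv}\le\alpha$. In that coordinate, the optimality condition of the proximal step reads
$$\frac{H^k_{uv}-H^{k+1}_{uv}}{\eta_k}=S(p^k)_{uv}\,\nabla\mathcal L(W^k)_{uv}+\lambda_1\operatorname{sign}(H^{k+1}_{uv})+\lambda_2\frac{H^{k+1}_{uv}}{\|H^{k+1}\|_2}.$$
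The last two terms cannot have opposite signs, and the first has magnitude at most $\alpha G$. Hence $\|z^{k+1}-z^k\|_2\ge\eta_k(\lambda_1-\alpha G)$, and this step lowers $\Phi$ by at least $\eta_k(\lambda_1-\alpha G)^2/2$. No step increases $\Phi$, so summing over $k$ proves the bound. ∎

## C Extensions

**Self-Loops.** Massidda et al. state their objective over all of $\mathbb R^{d\times d}$. A loop is a cycle of length one and a circulation, and its mask value is $S(p)_{uu}=\alpha$. With this reading, the proofs of Lemmas 2 and 3, Theorem 3(a,b), Theorem 4, and Theorem 6 apply unchanged to a free diagonal. The constants in Theorems 1, 2, and 5 use the zero diagonal.

**Non-Linear Relations.** In the neural version of COSMO, each $H_{uv}$ is a vector of first-layer weights, scaled by $S(p)_{uv}$. Apply the construction of Appendix B.1 to $A_{uv}=\|W_{uv}\|_1$, and let $R$ multiply each nonzero block by $1-C_{uv}/A_{uv}$. The proof of Lemma 2 is unchanged. Consequently, a stationary point is acyclic whenever $\alpha G<\lambda_1$ and the loss, with the other layers held at their current values, is $G$-Lipschitz in the masked first-layer weights.
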